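# A Sharp Sample Threshold for Worst-Case Identification of Monotone Wiener Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many output samples one experiment needs in order to identify every monotone FIR Wiener system of order $d$. The threshold is $2d$, twice what a linear FIR system needs. With $(2-\delta)d$ samples, every input leaves two systems indistinguishable whose impulse responses differ by an angle bounded below independently of $d$. With $(2+\delta)d$ suitably placed samples, the worst-case error of the MINLIP estimator tends to zero. For $n>2d$ samples and adversarial noise of level $\sigma$, the error of noisy MINLIP is at most of order $(\sigma+1/n)^{1-d/(n-d)}$. No experiment of bounded power admits an exponent of $\sigma$ above $1-(d-1)/n$.

## 1 INTRODUCTION

Work on recovering a linear block behind an unknown monotone nonlinearity falls roughly into four groups: (i) identifiability and convergence for a fixed order [2, 5, 11, 15], (ii) statistical rates for one fixed system under random regressors [3, 12], (iii) bounds that hold for all directions at once [6, 7], and (iv) quantization by the ordering of frame coefficients [10], where fast error decay is observed in fixed dimension.

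These results say little when the number of samples $n$ is a small multiple of the order $d$. The uniform bounds in (iii) need $n/d\to\infty$ for the error to vanish. The usual lower bound, obtained by counting cells of a hyperplane arrangement as in [7], tends to zero with growing $d$ at any fixed ratio $n/d\ge1$. So neither decides whether uniform identification is possible at a fixed ratio. A factor two is known in real phase retrieval [1] and in unlabeled sensing [13]. There the nuisance ranges over finitely many linear maps, whereas here it is a function.

The question comes from Pelckmans' paper on MINLIP [11]. Its analysis is deterministic: a condition on the data is to guarantee accuracy for a whole class of systems. Its simulations use long FIR models and short records, and find MINLIP close to least squares applied to the hidden linear signal. We determine how far a deterministic guarantee can extend into that regime. We also treat the influence of noise, which [11] leaves open.

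There are three contributions. Section 2.2 contains the main result: no input and no estimator succeed with $(2-\delta)d$ samples. The proof reads one string of digits in two different bases. Section 2.3 shows that MINLIP succeeds with $(2+\delta)d$ samples of a trajectory of length $O(d\log^4d)$. Section 3 bounds the effect of noise from both sides. The lower bounds hold for any sampling instants, including consecutive ones. The upper bounds use instants that are not consecutive. Section 4 lists what remains open.

## 2 Identification from Few Noiseless Samples

### 2.1 The Model Class

Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean or operator norm, and scalar functions act on vectors entrywise. The letters $c,C$ denote positive absolute constants, which may change from line to line. The error is measured by the angle $\angle$ between impulse responses, whose cosine is the criterion of [11]. We set $\angle(0,a)=\pi$.

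**Definition 1 (Experiment and System).** An *experiment* consists of an input $\{u_t\}$ and sampling instants $t_1,\dots,t_n$, fixed before any output is seen. Its matrix $X\in\mathbb R^{n\times d}$ has rows $x_i^T=(u_{t_i-1},\dots,u_{t_i-d})$. A *system* $(f,a)$ consists of a strictly increasing $f:\mathbb R\to\mathbb R$ and a unit vector $a\in\mathbb R^d$. Its output is $y=f(Xa)$.

With the samples sorted by output, the MINLIP estimate of [11] is
$$\hat a=\arg\min_b\|b\|^2\quad\text{s.t.}\quad y_{(i)}-y_{(i-1)}\le b^T(x_{(i)}-x_{(i-1)}),\quad i=2,\dots,n.$$

**Definition 2 (Ambiguity).** Write $z\sim z'$ if $(z_i-z_j)(z'_i-z'_j)\ge0$ for all $i,j$. The *ambiguity* of $X$ is
$$\Delta(X)=\max\{\angle(a,a'):\ a,a'\neq0,\ Xa\sim Xa'\}.$$

The maximum exists by compactness of the sphere. If $X$ is not injective, then $\Delta(X)=\pi$.

The relation $s+t\sim s-t$ says that $|t_i-t_j|\le|s_i-s_j|$ for all $i,j$. By linear interpolation,
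$$s+t\sim s-t\iff t=\phi(s)\ \text{ for some 1-Lipschitz }\phi.\tag{1}$$
Two unit vectors at angle $\theta$ can be written as $p\cos\frac\theta2\pm q\sin\frac\theta2$ with $p,q$ orthonormal. Taking $\theta=\Delta(X)$, we obtain orthonormal $p,q$ and a 1-Lipschitz $\psi$ with
$$\sin(\Delta(X)/2)\,Xq=\psi(Xp).\tag{2}$$

The ambiguity is, up to constants, the best worst-case error.

**Lemma 1 (Ambiguity and Error).**

1. For every system, MINLIP satisfies $\angle(\hat a,a)\le\Delta(X)$.
2. For $0<\tau<1$ there are two systems with the same output whose impulse responses are at angle at least $\tau\Delta(X)/4$. One is linear, and the nonlinearity of the other has all its slopes in $[1-\tau,1+\tau]$. Every estimator therefore errs by at least $\tau\Delta(X)/8$ on one of them.

**Proof.** If $y$ is constant, then $Xa\sim-Xa$ and $\Delta(X)=\pi$. Otherwise, note that a large multiple of $a$ is feasible. Summing constraints shows that $y_i>y_j$ implies $x_i^T\hat a>x_j^T\hat a$. Hence $\hat a\ne0$ and $X\hat a\sim Xa$, which proves item 1.

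For item 2, take $p,q,\psi$ from (2) and put $f=\mathrm{id}+\tau\psi$. Then $f(Xp)=Xb$ with $b=p+\tau\sin(\Delta(X)/2)\,q$. This is the output of the linear system with gain $\|b\|$ and impulse response $b/\|b\|$. Finally, $\angle(p,b)=\arctan(\tau\sin(\Delta(X)/2))\ge\tau\Delta(X)/4$. ∎

### 2.2 No Experiment Succeeds Below the Threshold

The next lemma uses the box principle in the manner of Siegel's lemma [8]. For a bounded sequence of integer vectors $k_l$, write $k(x)=\sum_lk_lx^{-l}$.

**Lemma 2 (One Digit String in Two Bases).** Let $W,W'\subseteq\mathbb R^n$ be subspaces of codimension at most $r$. Let $M,M'\ge2$, and let $m\ge1$ be an integer with $(m+1)^n>(MM')^r$. Then there are $k_0,k_1,\ldots\in\{-m,\dots,m\}^n$ with $k_0\ne0$, $k(M)\in W$ and $k(M')\in W'$.

**Proof.** Take $r\times n$ matrices $P,P'$ with kernels $W,W'$. Consider the $(m+1)^{nN}$ strings $k_0,\dots,k_{N-1}\in\{0,\dots,m\}^n$. The points $(Pk(M),P'k(M'))$ lie in a bounded subset of $\mathbb R^{2r}$ that does not depend on $N$. Cover it by $O(N^{2r}(MM')^{rN})$ boxes, with side $M^{-N}/N$ in the first $r$ coordinates and $M'^{-N}/N$ in the others.

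For large $N$, two different strings fall in the same box. Subtract them, delete the leading zero vectors, and append zeros. Deleting $l<N$ vectors multiplies $k(x)$ by $x^l$. The resulting sequence has entries in $\{-m,\dots,m\}$ and satisfies
$$k_0\ne0,\qquad\|Pk(M)\|_\infty\le1/N,\qquad\|P'k(M')\|_\infty\le1/N.$$
Let $N\to\infty$ along a subsequence on which each $k_l$ is eventually constant. The limit has the required properties. ∎

**Theorem 1 (Lower Bound).** If $d\le n\le2d-3$, then every $X\in\mathbb R^{n\times d}$ satisfies
$$\Delta(X)\ \ge\ \frac1{72}\cdot32^{-(n-d+1)/(2d-n-2)}.$$

In particular, $\Delta(X)\ge2^{-10/\delta}/72$ when $n\le(2-\delta)d$ and $d\ge4/\delta$. Nothing is assumed about the amplitude or conditioning of the input. In the setting of [11] one has $n=T-d+1$. A vanishing worst-case error then requires $T\ge(3-o(1))d$, while least squares on the hidden signal can be exact at $T=2d-1$.

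**Proof.** We may assume that $X$ is injective. Put $r=n-d+1$ and $s=n-2r=2d-n-2\ge1$. Let $m=\lfloor32^{r/s}\rfloor$, $M=4m+2$ and $M'=2M$. Lemma 2 applies, since
$$(MM')^r<32^r(m+1)^{2r}<(m+1)^{s+2r}=(m+1)^n.$$

*Both bases give the same order.* Consider a series in base $x\ge M$ whose digits are integers of modulus at most $4m$. Since $4m/(x-1)<1$, it has the sign of its first nonzero digit. Apply this to the coordinates of $k(x)$ and to their differences. For every nonzero sequence $k$ with entries of modulus at most $2m$, starting at any integer index, we get
$$k(M)\sim k(M'),\qquad k(M)\neq0,\qquad k(M')\ne0.\tag{3}$$

*Two orthogonal solutions.* Lemma 2 with $W=W'=X\mathbb R^d$ gives a sequence $k$ with $k(M)=Xv$ and $k(M')=Xv'$. By (3), $v,v'\neq0$ and $\angle(v,v')\le\Delta(X)$.

Apply Lemma 2 again with $W=X(v^\perp)$ and $W'=X(v'^\perp)$, which have codimension $r$. This gives $\tilde k$ with $\tilde k(M)=Xw$ and $\tilde k(M')=Xw'$, where $w\perp v$ and $w'\perp v'$ are nonzero.

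*Shifting one solution against the other.* For $j\in\mathbb Z$, the sequence $(k_l+\tilde k_{l-j})_l$ has entries of modulus at most $2m$. Here digits with negative index are zero. Its values in the two bases are $Xa_j$ and $Xa_j'$, where
$$a_j=v+M^{-j}w,\qquad a_j'=v'+(2M)^{-j}w'.$$
By (3), $\angle(a_j,a_j')\le\Delta(X)$. Orthogonality gives $\angle(a_j,v)=\arctan\xi_j$ and $\angle(a'_j,v')=\arctan\xi'_j$, where
$$\xi_j=M^{-j}\frac{\|w\|}{\|v\|},\qquad\xi_j'=(2M)^{-j}\frac{\|w'\|}{\|v'\|}.$$
The triangle inequality for angles now yields
$$|\arctan\xi_j-\arctan\xi_j'|\le2\Delta(X)\qquad\text{for all }j\in\mathbb Z.\tag{4}$$

There are two consecutive indices with $\xi_j\in[1/M,M]$. The ratio $\xi_j'/\xi_j$ halves from one to the next. So for one of them, $|\ln\xi_j'-\ln\xi_j|\ge\frac12\ln2$.

For $|t|\le\ln(\sqrt2M)$, the derivative of $\arctan(\exp t)$ is at least $1/(\sqrt2M+1)\ge1/(2M)$. Hence (4) gives $2\Delta(X)\ge\ln2/(4M)$, and so $\Delta(X)\ge1/(12M)$. The result follows from $M\le6\cdot32^{r/s}$. ∎

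For well-conditioned inputs the constant is polynomial in $\delta$, and a cubic nonlinearity already causes the ambiguity.

**Proposition 1 (Cubic Ambiguity).** Let $X$ be injective with condition number $\kappa$, and let $k=\lfloor(2d-n-1)/2\rfloor\ge1$. There are $a,a'\ne0$ with $Xa'=(Xa)^3$ and $\sin\angle(a,a')\ge\sqrt{k/n}/(30\kappa)$.

**Proof.** Vectors with fewer than $k$ entries outside $\{0,\pm1\}$ lie in finitely many subspaces of dimension at most $k$. Take a $k\times n$ matrix $\Gamma$ that is injective on each of these subspaces; a generic matrix will do. Put $I_1=[\frac14,\frac13]$ and $I_2=[\frac23,\frac34]$. Let $\chi_j$ be odd and continuous, equal to $0$ on $[0,\min I_j]$ and to $1$ on $[\max I_j,1]$. Let $P$ be an $(n-d)\times n$ matrix with kernel $X\mathbb R^d$.

The set $\{z\in X\mathbb R^d:\|z\|_\infty=1\}$ is a symmetric sphere of dimension $d-1$. On it, $z\mapsto(Pz^3,\Gamma\chi_1(z),\Gamma\chi_2(z))$ is odd and continuous, and has $n-d+2k\le d-1$ components. By the Borsuk–Ulam theorem [9], it has a zero $z=Xa$.

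Then $z^3=Xa'$ for some $a'$. Since $\chi_j(z)\ne0$, at least $k$ of the $|z_i|$ lie in each $I_j$. We have $|z_i^3-\lambda z_i|\ge1/30$ for the entries in $I_1$ if $\lambda\ge\frac14$, and for those in $I_2$ otherwise. Thus, for every $\lambda\in\mathbb R$,
$$\frac{\|a'-\lambda a\|}{\|a'\|}\ge\frac{\|z^3-\lambda z\|}{\kappa\|z^3\|}\ge\frac{\sqrt{k/n}}{30\kappa}.\qquad∎$$

### 2.3 MINLIP Succeeds Above the Threshold

We use four standard facts [4, 14].

- **(F1)** A $\Lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2\exp(-t^2/(2\Lambda^2))$.
- **(F2)** A subset of a ball of radius $\rho$ in $\mathbb R^m$ contains an $\eta$-net of size at most $(1+2\rho/\eta)^m$.
- **(F3)** If the rows of $X$ are independent copies of $x$, symmetrization and contraction give $\mathbb E\sup_{\|v\|\le1}\|Xv\|_1\le n\sup_{\|v\|\le1}\mathbb E|x^Tv|+2\sqrt{n\,\mathbb E\|x\|^2}$.
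- **(F4)** If $n\ge d$ and $X$ has independent $N(0,1)$ entries, then $\Pr(\|X\|>3\sqrt n)\le\exp(-n/2)$.

The input is periodic noise. Draw $J=\lceil\log^4d\rceil$ independent standard Gaussian vectors $g_j\in\mathbb R^d$, and play each twice in succession, with its entries in reverse order. The input has length $2Jd$. Its regressors include all the vectors $S^tg_j$, $0\le t<d$, where $S$ is the cyclic shift. Let $\mu$ be the uniform distribution on these $Jd$ vectors, and let $G$ be standard Gaussian in $\mathbb R^2$.

**Lemma 3 (All Planar Projections Are Nearly Gaussian).** Fix $\zeta>0$ and a $\Lambda$-Lipschitz $F:\mathbb R^2\to\mathbb R$. With probability tending to one as $d\to\infty$:

1. $\int(v^Tx)^2\,d\mu\le4\|v\|^2$ for all $v\in\mathbb R^d$.
2. $|\int F(A^Tx)\,d\mu-\mathbb EF(G)|\le\zeta$ for all $A\in\mathbb R^{d\times2}$ with $A^TA=I$.

**Proof.** The real Fourier basis splits $\mathbb R^d$ into orthogonal $S$-invariant subspaces of dimension at most two, one for each frequency $\omega$. A subscript $\omega$ denotes projection onto that subspace. Sinusoids of different frequencies are orthogonal, so for any matrix $A$ with $d$ rows,
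$$\frac1d\sum_t\|A^TS^tv\|^2\le\sum_\omega\|A_\omega\|_F^2\,\|v_\omega\|^2.\tag{5}$$
By (F1), $\sum_j\|g_{j,\omega}\|^2\le4J$ for all $\omega$, except with probability at most $2d\exp(-cJ)$. Together with (5), this proves item 1.

Put $\Phi_A=\int F(A^Tx)\,d\mu$. When $A^TA=I$, its mean is $\mathbb EF(G)$. Round the Fourier coordinates of $A$ to $d^{-1}\mathbb Z$. Given item 1, this changes $\Phi_A$ and $\mathbb E\Phi_A$ by at most $2\Lambda\sqrt{2/d}$. It therefore suffices to control $\Phi_A-\mathbb E\Phi_A$ over rounded matrices with $\|A\|_F\le2$.

Order the frequencies by decreasing $\|A_\omega\|_F$. Let $\Omega_l$ consist of the first $2^l-1$ of them, or of all if there are fewer. Let $\Phi_{A,l}$ be the conditional expectation of $\Phi_A$ given all $g_{j,\omega}$ with $\omega\in\Omega_l$. Then $\Phi_A-\mathbb E\Phi_A$ is the sum of $O(\log d)$ increments $D_{A,l}=\Phi_{A,l+1}-\Phi_{A,l}$, $l\ge0$.

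Outside $\Omega_l$ we have $\|A_\omega\|_F^2\le4\cdot2^{-l}$. By (5), $\Phi_A$ is $2\Lambda(2^lJ)^{-1/2}$-Lipschitz in the corresponding Gaussian coordinates. Applying (F1) conditionally gives
$$\Pr(|D_{A,l}|>t)\le2\exp\!\big(-t^22^lJ/(8\Lambda^2)\big).$$

In each term of $\Phi_A$, the frequencies that are averaged out contribute a centered Gaussian vector. Its covariance is $A^TA$ minus the sum of $A_\omega^TA_\omega$ over the retained frequencies. So $D_{A,l}$ depends on $A$ only through $\Omega_l$, $\Omega_{l+1}$, $(A_\omega)_{\omega\in\Omega_{l+1}}$ and $A^TA$. These data take at most $d^{C2^l}$ values.

Choose $t=C'\Lambda\sqrt{\log d/J}$ with $C'$ large. By a union bound, all increments have modulus at most $t$ with probability tending to one. Their sum is then $O(\Lambda\log^{-1/2}d)$. ∎

**Theorem 2 (The Threshold Is Attained).** Fix $\alpha>2$ and $0<\epsilon<\pi$. For all large $d$ there is an experiment with an input of length $2d\lceil\log^4d\rceil$, at most $\lceil\alpha d\rceil$ samples, and $\Delta(X)\le\epsilon$.

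By Lemma 1 and Theorem 1, the best worst-case error with $\alpha d$ samples thus stays bounded away from zero for $\alpha<2$. For $\alpha>2$ it tends to zero, and MINLIP achieves this.

**Proof.** Let $n=\lceil\alpha d\rceil$ and $L=1/\sin(\epsilon/2)$. By (2), it suffices to exclude $Xq=\psi(Xp)$ for all orthonormal $p,q$ and all $L$-Lipschitz $\psi$.

*Test functions.* Since $\alpha>2$, we can fix $\eta\in(0,1)$, and then $R$, such that
$$(4/\eta)^{2/\alpha}\cdot4\exp(21)L\eta\le\tfrac12,\qquad\mathbb E\exp\!\big(-(R-\|G\|)_+/\eta\big)\le\eta.$$
For $L$-Lipschitz $\psi$ and $z\in\mathbb R^2$, put
$$\rho_\psi(z)=\min\{\operatorname{dist}(z,\operatorname{graph}\psi),\ (R-\|z\|)_+\}.$$
These functions are 1-Lipschitz and vanish outside a fixed disc. By Arzelà–Ascoli they have a finite $\eta$-net $\{\rho_\psi:\psi\in\Psi\}$ in the supremum norm, with $\Psi$ independent of $d$. The distance from $z$ to the graph is at least $|z_2-\psi(z_1)|/(2L)$. Hence
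$$\mathbb E\exp(-\rho_\psi(G)/\eta)\le\frac{4L\eta}{\sqrt{2\pi}}+\eta\le3L\eta.$$
For large $d$, Lemma 3 lets us fix an input that satisfies item 1 and
$$\int\exp(-\rho_\psi(A^Tx)/\eta)\,d\mu\le4L\eta\qquad\text{for all }\psi\in\Psi\text{ and all }A\text{ with }A^TA=I.$$

*Sampling instants.* Draw the rows $x_1,\dots,x_n$ independently from $\mu$. For fixed $A$ and $\psi\in\Psi$, Markov's inequality gives
$$\Pr\Big(\sum_i\rho_\psi(A^Tx_i)\le21\eta n\Big)\le\big(4\exp(21)L\eta\big)^n.\tag{6}$$
Let $\mathcal N$ be an $\eta$-net of $\{A:A^TA=I\}$ in Frobenius norm, of size at most $(4/\eta)^{2d}$. The event in (6) occurs for some $(A,\psi)\in\mathcal N\times\Psi$ with probability at most $|\Psi|2^{-n}$.

By (F3) and item 1, $\mathbb E\sup_{\|v\|\le1}\|Xv\|_1\le2n+4\sqrt{nd}\le5n$. So for large $d$ there is a draw for which none of these events occurs and $\|Xv\|_1\le10n\|v\|$ for all $v$.

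Suppose that $Xq=\psi(Xp)$ for this draw. Approximate $(p,q)$ by $A_0=(p_0,q_0)\in\mathcal N$, and $\rho_\psi$ by $\rho_{\psi_0}$ with $\psi_0\in\Psi$. Then
$$\sum_i\rho_{\psi_0}(A_0^Tx_i)\le\eta n+\|X(p-p_0)\|_1+\|X(q-q_0)\|_1\le21\eta n,$$
a contradiction. Finally, deleting repeated rows does not change $\Delta(X)$. ∎

## 3 THE EFFECT OF NOISE

### 3.1 Model Class

As in [11], the noise enters before the nonlinearity, and no distribution is assumed.

**Definition 3 (Noisy Ambiguity).** At noise level $\sigma$, the output is $y=f(Xa+e)$ with $\|e\|_1\le\sigma n$. Let $\Delta_\sigma(X)$ be the largest angle between unit vectors $a,a'$ such that $Xa+e\sim Xa'+e'$ for two noise vectors $e,e'$ of level $\sigma$.

Noisy MINLIP [11] returns a minimizer $(\hat a,\hat e)$ of $\|b\|^2+\gamma\|r\|_1$ over $(b,r)$, subject to
$$y_{(i)}-y_{(i-1)}\le(Xb+r)_{(i)}-(Xb+r)_{(i-1)},\qquad i=2,\dots,n.$$
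The samples are again sorted by output.

### 3.2 An Error Bound for MINLIP

Let the input be white Gaussian noise, and read the output every $d$ steps. Then $X$ has independent $N(0,1)$ entries.

**Theorem 3 (Uniform Hölder Stability).** Let $n>2d$ and $\beta=(n-2d)/(n-d)$. With probability at least $1-2\exp(-n/2)$, the following hold for all $\sigma\ge0$.

1. $\Delta_\sigma(X)\le C(\sigma+1/n)^\beta$.
2. Let $(f,a)$ be any system with $L_0$-Lipschitz $f$, let the noise have level $\sigma$, and let $\gamma\ge L_0$. If $s_y=n^{-2}\sum_{i,j}|y_i-y_j|$ is positive, then
$$\angle(\hat a,a)\le C\Big(\frac{L_0(\sigma+1/n)}{s_y}\Big)^\beta.$$

For $\sigma=0$, item 1 gives a polynomial rate, at the cost of a longer input than in Theorem 2. For example, $n=3d$ samples give a worst-case error $O(d^{-1/2})$.

**Proof.** *A small-ball bound.* Fix $h\in[1/n,1]$, $\eta>0$ and $s\in\mathbb R^n$ with $\|s\|\le3\sqrt n$. For a standard Gaussian $g\in\mathbb R^n$, consider the event
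$$\|g-\psi(s)\|_1\le11\eta n\quad\text{for some }(\eta/h)\text{-Lipschitz }\psi.\tag{7}$$
Relabel so that $s_1\le\dots\le s_n$, and put $w_i=1+s_i^2+s_{i+1}^2$ for $i<n$. Then $\sum w_i\le19n$ and $\sum(s_{i+1}-s_i)/w_i\le\int dt/(1+t^2)=\pi$. So (7) implies
$$\sum_{i<n}\frac{|g_{i+1}-g_i|}{w_i}\le\frac{\pi\eta}h+22\eta n\le26\eta n.$$
The vector of differences has density at most one, by successive conditioning. The region above has volume $(52\eta n)^{n-1}\prod w_i/(n-1)!$. By the AM–GM inequality, (7) therefore has probability at most $(C\eta)^{n-1}$.

*A union bound.* Take $\eta=c_0h^{d/(n-d)}$ with a small absolute constant $c_0<1$. Let $p_0$ range over an $h$-net of the unit sphere. For each $p_0$, let $q_0$ range over an $\eta$-net of the unit sphere of $p_0^\perp$. The vectors $s=Xp_0$ and $g=Xq_0$ are independent. The probability that some pair satisfies both $\|s\|\le3\sqrt n$ and (7) is at most
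$$(3/h)^d(3/\eta)^{d-1}(C\eta)^{n-1}\le C_1^nc_0^{\,n-d}\le\exp(-n),$$
because $n-d>n/2$. Exclude this event for each $h\in\{1/n,2/n,\dots,1\}$, and use (F4) to ensure $\|X\|\le3\sqrt n$. The total failure probability is at most $2\exp(-n/2)$. From now on, $\|Xv\|_1\le3n\|v\|$ for all $v$.

*Item 1.* We may assume $\sigma\le1$. Pick $h$ in the grid with $\sigma\le h\le\sigma+1/n$. Let $Xa+e\sim Xa'+e'$, where $a,a'=p\cos\frac\theta2\pm q\sin\frac\theta2$. Suppose that $\sin\frac\theta2\ge h/\eta$, so that in particular $h\le\eta$.

Apply (1) to the half-sum and half-difference of the two noisy signals. This gives a 1-Lipschitz $\phi$ with
$$\big\|\sin\tfrac\theta2\,Xq-\phi(\cos\tfrac\theta2\,Xp)\big\|_1\le2\sigma n.$$
Thus $\|Xq-\psi(Xp)\|_1\le2\eta n$ for an $(\eta/h)$-Lipschitz $\psi$.

Choose $p_0$ within $h$ of $p$. The plane rotation taking $p$ to $p_0$ moves $q$ by at most $h$, so some $q_0$ lies within $2\eta$ of $q$. Then $\|Xq_0-\psi(Xp_0)\|_1\le(2+6+3)\eta n$, which was excluded. Hence $\sin\frac\theta2<h/\eta=h^\beta/c_0$, and item 1 follows.

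*Item 2.* Now put $h=\sigma+1/n$ and $\lambda=L_0h/s_y$. We may assume $\lambda\le1/4$. The pair $(L_0a,L_0e)$ is feasible, so
$$\|\hat e\|_1\le L_0^2/\gamma+L_0\sigma n\le L_0hn.$$
Summing constraints shows that any feasible $(b,r)$ satisfies $Xb+r\sim Xa+e$ and
$$s_y\le2\|Xb+r\|_1/n\le6\|b\|+2\|r\|_1/n.$$
Applied to $(\hat a,\hat e)$ and $(L_0a,L_0e)$, this gives $\|\hat a\|\ge s_y/12$ and $L_0\ge s_y/12$. So $\hat e/\|\hat a\|$ has level at most $12\lambda$, and $h\le12\lambda$. By item 1, $\angle(\hat a,a)\le\Delta_{12\lambda}(X)\le C(24\lambda)^\beta$. ∎

### 3.3 A Lower Bound for Every Experiment

For a linear system with a well-conditioned input, noise bounded by $\sigma$ causes an error $O(\sigma)$. With an unknown monotone nonlinearity this is impossible. The proof uses the volume form of the box principle, due to Blichfeldt.

**Theorem 4 (No Lipschitz Stability).** Let $n\ge d$, $\|X\|_F\le3\sqrt{nd}$ and $0<\sigma\le1$. There are two systems with the same output whose impulse responses are at angle at least
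$$c\,\big(\sigma\sqrt{d/n}\big)^{1-(d-1)/n}.$$
One is noiseless, with all slopes in $[\frac12,\frac32]$. The other is linear, with $\|e\|_\infty\le\sigma$.

The hypothesis on $X$ only normalizes the input power, and it holds on the event used in Theorem 3. For $n=\alpha d$ with $\alpha>2$ and $d\to\infty$, the best noise exponent thus lies between $1-1/(\alpha-1)$ and $1-1/\alpha$.

**Proof.** If $X$ is not injective, take $\pm a$ in its kernel. Otherwise, let $K=\{v:\|Xv\|_\infty\le1\}$, let $v^*$ be a longest vector in $K$, and put $R=\|v^*\|$.

There is a subspace $E$ of dimension at least $d/2$ on which $\|Xv\|^2\le18n\|v\|^2$. At a vertex $v$ of $K\cap E$, at least $d/2$ entries of $Xv$ equal $\pm1$. Hence $R\ge\frac16\sqrt{d/n}$. Put $m=d-1$ and $\lambda=24\sigma R$. It suffices to obtain an angle of at least $c\min\{1,\lambda^{1-m/n}\}$.

*Case $\lambda^{-m/n}\le8$.* Take a unit vector $a\perp v^*$ and put $a'=a+\sigma v^*$. Then $Xa=Xa'-\sigma Xv^*$. Since $\|a'\|\ge1$, this is an output of the linear system with gain $\|a'\|$, impulse response $a'/\|a'\|$ and noise bounded by $\sigma$. The angle is $\arctan(\lambda/24)$, and $\lambda\ge\lambda^{1-m/n}/8$.

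*Case $\lambda^{-m/n}>8$.* Let $N\ge8$ be the largest integer strictly below $\lambda^{-m/n}$. Put $h=N\sigma$ and $\epsilon=hR\ge\lambda^{1-m/n}/48$. Normalize volume on $H=(v^*)^\perp$ so that the unit ball has volume one, and define
$$B=\{b\in H:\ \|b\|\le1,\ Xb\in h\mathbb Z^n+[-\sigma,\sigma]^n\}.$$
Cut the torus $(\mathbb R/h\mathbb Z)^n$ into $N^n$ cubes of side $\sigma$. Under $b\mapsto Xb$, one cube has a preimage of volume at least $2^{-m}N^{-n}$ in the ball of radius $\frac12$. Subtracting one point of this preimage moves it into $B$. So
$$\operatorname{vol}B\ge2^{-m}N^{-n}>(12\sigma R)^m.\tag{8}$$

We claim that $B$ contains a vector longer than $\epsilon$. Suppose not. Split $B$ according to the point $hk\in h\mathbb Z^n$ nearest to $Xb$, and choose $b_k$ in each nonempty piece. That piece lies in $b_k+2\sigma(K\cap H)$. The sets $b_k+\frac h5(K\cap H)$ are disjoint, because $h-2\sigma>2h/5$. They lie in the ball of radius $6\epsilon/5$. Hence
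$$\operatorname{vol}B\le(10\sigma/h)^m(6\epsilon/5)^m=(12\sigma R)^m,$$
contradicting (8).

Take $b\in B$ with $\|b\|>\epsilon$, and write $Xb=hk+r$ with $\|r\|_\infty\le\sigma\le h/8$. Put
$$w=\tfrac h8v^*,\qquad\nu=\|b+w\|,\qquad a=(b+w)/\nu.$$
Then $\|w\|=\epsilon/8$ and $\nu\le\sqrt2\|b\|\le\sqrt2$.

Let $\phi$ be the $h$-periodic triangle wave with $\phi(t)=t$ for $|t|\le h/4$. The function $f(t)=t+\frac14\phi(\nu t)$ has slopes in $[\frac12,\frac32]$. Since $\|Xw+r\|_\infty\le h/4$,
$$f(Xa)=Xa'+r/4,\qquad\text{where }a'=a+w/4.$$
Here $1\le\|a'\|\le2$, so the right side is an admissible output of a linear system, as in the first case. Finally,
$$\sin\angle(a,a')=\frac{\|w\|\,\|b\|}{4\nu\|a'\|}\ge\frac\epsilon{100}.\qquad∎$$

## 4 DISCUSSION

This paper shows that an unknown monotone nonlinearity doubles the number of output samples that a fixed experiment needs for a worst-case guarantee. MINLIP attains the threshold, so no other estimator or excitation condition can lower it.

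It matters that the experiment is fixed in advance. With feedback, one can first use the coordinate vectors as regressors. Two more samples then reveal a coefficient of largest modulus and its sign. Geometrically spaced multiples of that coordinate vector, of both signs, provide a scale against which the other coefficients can be read. This reaches accuracy $\epsilon$ with $d+O(\epsilon^{-1}\log(d/\epsilon))$ samples.

Two questions remain open. The first is whether $(2+\delta)d$ consecutive samples suffice: Theorem 1 covers consecutive sampling, but Theorems 2 and 3 do not. The second is the exact noise exponent, which lies between the values in Theorems 3 and 4.
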